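# A Second Moment Theorem for Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(X_n)$ be an exchangeable sequence with values in a Borel subset of a Polish space, $a_n$ its $n$-th predictive distribution, $\mu$ its directing measure and $f$ a bounded Borel function. With no assumption on the law of $\mu$, we show that the conditional law of $\sqrt n\,\{a_n(f)-\mu(f)\}$ given $X_1,\dots,X_n$ converges in probability if and only if $n\,\mathrm{Cov}\{f(X_{n+1}),f(X_{n+2})\mid X_1,\dots,X_n\}$ does. The limit is then a Gaussian kernel, possibly degenerate. Up to a set of sample sizes of density zero, asymptotic normality is also equivalent to the vanishing of any one conditional cumulant of order at least three. The corresponding results hold for the posterior law of any integrable parameter, at any regularly varying rate of index $\beta\in(0,1)$, provided there are estimators which attain that rate in every $L^q$ and have bias of smaller order. They fail for $\beta=1$. On an uncountable state space, every centered self-decomposable law with finite variance occurs as a limit if exchangeability is weakened to conditional identity in distribution, or if the rate is faster than $\sqrt n$.

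**Keywords:** Bernstein–von Mises theorem; central limit theorem; conditional identity in distribution; cumulant; exchangeability; predictive distribution; self-decomposable law

**MSC:** 60F05; 60G09; 60G25; 60E07; 62F15

## 1. Introduction

Fix a probability space $(\Omega,\mathcal A,P)$ and a Borel subset $S$ of a Polish space. Let $F$ be the set of bounded Borel functions $f:S\to\mathbb R$, and write $\lambda(f)=\int f\,d\lambda$ when $\lambda$ is a measure. Given a sequence $X=(X_1,X_2,\dots)$ of $S$-valued random variables, put $\mathcal F_n=\sigma(X_1,\dots,X_n)$ and let

$$a_n(\cdot)=P(X_{n+1}\in\cdot\mid\mathcal F_n)$$

be its *predictive distributions*. If $X$ is exchangeable, or merely conditionally identically distributed (c.i.d.), there is a random probability measure $\mu$ such that

$$a_n(f)=E\{\mu(f)\mid\mathcal F_n\}\xrightarrow{a.s.}\mu(f)\qquad\text{for all }f\in F.$$

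For constants $d_n>0$, define $D_n(f)=d_n\{a_n(f)-\mu(f)\}$. Our subject is the relation

$$E\{\varphi(D_n(f))\mid\mathcal F_n\}\xrightarrow{P}K(\varphi)\qquad\text{for all }\varphi\in C_b(\mathbb R),\tag{1}$$

where $K$ is a random probability measure on $\mathbb R$. It says that the posterior law of $\mu(f)$, centered at its mean and rescaled, has a limit.

Berti, Pratelli and Rigo [1] proved (1), with a Gaussian $K$, for a class of c.i.d. sequences satisfying

$$a_{n+1}=q_n\,a_n+(1-q_n)\,\alpha(X_{n+1}),\tag{2}$$

where $\alpha$ is a kernel and the constants $q_n$ determine the rate $d_n$. Their theorem raises two questions. When does (1) hold if no formula is imposed on $a_n$? And which limits are possible?

For exchangeable sequences and $d_n=\sqrt n$, both questions have a complete answer. Whatever the law of $\mu$, we prove that (1) holds for some $K$ **if and only if**

$$n\,\mathrm{Cov}\{f(X_{n+1}),f(X_{n+2})\mid\mathcal F_n\}\quad\text{converges in probability.}\tag{3}$$

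In that case $K=\mathcal N(0,\sigma^2)$, where $\sigma^2$ is the limit in (3). The covariance in (3) is the posterior variance of $\mu(f)$. Thus, *convergence of the rescaled posterior variance forces asymptotic normality of the whole posterior.*

This is a special case of Theorem 1, which concerns any integrable function $\theta$ of $\mu$ and any rate $d_n$ that is regularly varying with index $\beta\in(0,1)$. The only further requirement is that some estimators of $\theta$ have error $O(1/d_n)$ in every $L^q$ and bias $o(1/d_n)$. The bound $\beta<1$ is sharp.

Under the same assumptions, Theorem 2 covers the case where the rescaled variance does not converge. Up to a set of sample sizes of density zero, the rescaled posterior is asymptotically Gaussian if and only if its third central moment tends to 0. Any single cumulant of higher order can be used instead.

Theorem 3 describes what happens otherwise. If $X$ is c.i.d., $d_n\to\infty$ and $d_{n+1}/d_n\to1$, any limit in (1) is self-decomposable. Conversely, let $S$ be uncountable and $d_n\uparrow\infty$. Then every centered self-decomposable law with finite variance is the limit in (1) for some c.i.d. sequence, and for some exchangeable sequence if $d_n/\sqrt n\to\infty$. For exchangeable sequences, rates $d_n=o(\sqrt n)$ give only the limit $\delta_0$.

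We add some comments on scope and on earlier work.

(i) The available central limit theorems for predictive distributions give sufficient conditions; see [1–6]. The usual ones, as in ([1] Lemma 1), require that the rescaled tail sums of the squared updates converge and that the largest update be negligible. In the setting of Theorem 1, the first requirement alone turns out to be necessary and sufficient.

(ii) Relation (1) is a Bernstein–von Mises statement. Semiparametric theorems of this kind rest on an expansion of the likelihood and on conditions on the prior [7,8]. Ghosal, Ghosh and Samanta [9] characterized convergence of the posterior through the limiting likelihood ratio, for finite-dimensional models satisfying the Ibragimov–Has'minskii conditions. Here there is no likelihood, no domination and no restriction on the dimension. To our knowledge, no characterization was known in this generality.

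(iii) Our statements hold under $P$, so that $\mu$ is drawn from the prior, whereas [7–9] work at a fixed parameter value. We make no claim about frequentist coverage or total variation convergence. Also, $\sigma^2$ may vanish, in which case nothing is said about finer scales.

(iv) Condition (3) involves only two steps of the predictive rule; see Examples 1 and 2. If $S$ is finite and (3) holds for every $f$, the limit covariance must be an orthogonal projection (Corollary 1). The covariance found in [1], which comes from a conditional expectation, has this form.

(v) The form of Theorems 1 and 2 recalls the fourth moment theorem of Nualart and Peccati [10], but the mechanism is different. When a variable is observed in Gaussian noise, the sensitivity of its $j$-th conditional cumulant to the observation is its $(j+1)$-th conditional cumulant. This identity appears in stochastic localization [11] and in [12]. In the same model, symmetry of all posteriors is known to force a Gaussian prior [13]. Our main step is to recover an averaged form of the identity for arbitrary exchangeable data, using nothing but a nearly unbiased estimator. Theorem 3 adapts Lévy's classical argument for self-decomposable laws and uses Shamir's secret sharing scheme [14].

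## 2. Preliminaries

We write $\|\cdot\|_q$ for the norm of $L^q(P)$ and set $\mathcal N(0,0)=\delta_0$. The letter $C$ denotes a constant which may change from line to line. For probability measures on $\mathbb R$, let

$$\rho(\lambda,\lambda')=\sup\{|\lambda(\varphi)-\lambda'(\varphi)|:\ |\varphi|\le1,\ \varphi\text{ is 1-Lipschitz}\}.$$

Given real random variables $T_n$, let $K_n=P(T_n\in\cdot\mid\mathcal F_n)$. We write $T_n\Rightarrow K$ if $\rho(K_n,K)\xrightarrow{P}0$. For $T_n=D_n(f)$, this is the same as (1). If $\sup_n\|T_n\|_q<\infty$ for all $q$, truncation shows that $T_n\Rightarrow K$ implies

$$E(T_n^k\mid\mathcal F_n)\longrightarrow\int x^k\,K(dx)\quad\text{in every }L^q,\text{ for all }k\ge1.\tag{4}$$

The sequence $X$ is *c.i.d.* if $(a_n(f))_{n\ge0}$ is a martingale for each $f\in F$; see [15]. An exchangeable sequence is c.i.d., and it is conditionally i.i.d. with law $\mu$ given $\mu$.

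The constants $d_n$ are *regularly varying with index* $\beta$ if $d_{\lfloor tn\rfloor}/d_n\to t^\beta$ for each $t>0$. The convergence is then locally uniform in $t$. If $\beta>0$, Potter's bound gives $d_n/d_N\le2\,(n/N)^{\beta/2}$ for all large $n$ and all $N\ge n$; see ([16] Section 1.5).

A set $I\subset\mathbb N$ has *density one* if $\#(I\cap[1,n])/n\to1$. A bounded sequence $x_n\ge0$ tends to 0 along some set of density one if and only if

$$\frac1L\sum_{L\le n<2L}x_n\longrightarrow0\qquad\text{as }L\to\infty.$$

If each of countably many sequences tends to 0 along a set of density one, a single set serves for all of them.

Let $\Phi_j(x_1,\dots,x_j)$ be the polynomial which expresses the $j$-th cumulant of a law through its first $j$ moments. Then

$$\Phi_{j+1}(x)=\sum_{i=1}^j\partial_i\Phi_j(x)\,(x_{i+1}-x_ix_1).\tag{5}$$

To see this, tilt a compactly supported law by $e^{sy}$ and differentiate at $s=0$. The derivative of the $j$-th cumulant is the $(j+1)$-th cumulant, and the derivative of the $i$-th moment is $x_{i+1}-x_ix_1$.

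A law $\Lambda$ on $\mathbb R$ is *self-decomposable* if, for each $c\in(0,1)$, there is a law $\Psi$ such that $\Lambda=\Psi*\Lambda_c$. Here $\Lambda_c$ is the image of $\Lambda$ under $x\mapsto cx$. Gaussian, gamma and Laplace laws are examples; see ([17] Section 15).

We need two lemmas.

**Lemma 1.** *Suppose $E(T_n\mid\mathcal F_n)=0$ and $\sup_n\|T_n\|_q<\infty$ for all $q$. Let $\kappa_i(n)$ be the $i$-th cumulant of $K_n$, and fix $j\ge3$. As $n\to\infty$ along a given infinite set,*

$$\rho\big(K_n,\mathcal N(0,\kappa_2(n))\big)\xrightarrow{P}0\quad\Longleftrightarrow\quad\kappa_i(n)\xrightarrow{P}0\ \text{ for all }i\ge j.$$

**Proof.** Suppose first that the $K_n$ are not random. Passing to a subsequence, we may assume that $K_n$ converges weakly, together with all its moments, to a law $\lambda$. It suffices to show that $\lambda$ is Gaussian if and only if its cumulants of order $\ge j$ vanish.

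If they vanish, the cumulant series of $\lambda$ is a polynomial $p$. The moment series then converges everywhere to $e^{p(z)}$, so that $\lambda$ has characteristic function $e^{p(it)}$. By Marcinkiewicz's theorem, a characteristic function of this form has $\deg p\le2$; see ([18] Section 7.3). The converse is obvious.

In general, let $u_n=\rho(K_n,\mathcal N(0,\kappa_2(n)))$ and $v_n=\sum_{i\ge j}2^{-i}(|\kappa_i(n)|\wedge1)$. Suppose that one of these sequences tends to 0 in probability while, along a subsequence, the other exceeds some $\delta>0$ with probability larger than $\delta$. By Markov's inequality, there are constants $c_q$ such that

$$P\Big(\int|x|^q\,K_n(dx)>c_q\text{ for some }q\in\mathbb N\Big)<\delta/2\qquad\text{for all }n.$$

We can therefore choose points $\omega_n\in\Omega$ such that the laws $K_n(\omega_n)$ contradict the non-random case. $\square$

**Lemma 2.** *Let $\Lambda$ be self-decomposable, with mean 0 and finite variance. There are constants $t_j\uparrow\infty$ with $t_{j+1}-t_j\to0$, and independent centered random variables $\xi_j$, each taking finitely many values, with the following properties. One has $\sum_j\max|\xi_j|\le1/4$, and the variables $e^{t_j}\sum_{i>j}\xi_i$ converge in distribution to $\Lambda$ and have uniformly integrable squares.*

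**Proof.** For each integer $r\ge1$, let $\eta^{(r)}$ have a law $\Psi$ corresponding to $c=e^{-1/r}$. It is centered and square integrable. Choose a centered, finitely valued function $\zeta^{(r)}$ of $\eta^{(r)}$ with $\|\eta^{(r)}-\zeta^{(r)}\|_2\le1/r$.

Let $r(j)\uparrow\infty$ so slowly that $r(j)\le\sqrt j$ for all $j$ and $\max|\zeta^{(r(j))}|\le j$ for large $j$. Put $t_j=\sum_{i\le j}1/r(i)$, so that $t_j\ge\sqrt j$. Take independent pairs $(\eta_j,\zeta_j)$ distributed as $(\eta^{(r(j))},\zeta^{(r(j))})$, and define $\xi_j=e^{-t_{j-1}}\zeta_j$. Then $\sum_j\max|\xi_j|<\infty$.

Iterating the decomposition of $\Lambda$ shows that $\sum_{i>j}e^{t_j-t_{i-1}}\eta_i$ has law $\Lambda$. Its squared $L^2$ distance from $e^{t_j}\sum_{i>j}\xi_i$ is at most

$$\sum_{i>j}\frac{e^{2(t_j-t_{i-1})}}{r(i)^2}\le\frac{e^2}{r(j)}\int_0^\infty e^{-2t}\,dt\longrightarrow0.$$

Finally, replace finitely many of the $\xi_j$ by 0. $\square$

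## 3. Main Results

Let $X$ be exchangeable and let $\theta$ be an integrable $\sigma(\mu)$-measurable random variable. We assume that there are estimators $\hat\theta_n=g_n(X_1,\dots,X_n)$, with $g_n$ Borel, such that

$$\sup_n\big\|d_n(\hat\theta_n-\theta)\big\|_q<\infty\ \text{ for all }q\ge1\qquad\text{and}\qquad d_n\,E\big|E(\hat\theta_n\mid\mu)-\theta\big|\to0.\tag{6}$$

For $\theta=\mu(f)$ and $d_n=\sqrt n$, condition (6) always holds: take the sample mean of $f$ and apply Hoeffding's inequality given $\mu$. At the same rate, it holds for the mean of any $U$-statistic with bounded kernel, and for any $C^2$ function of $\mu(f_1),\dots,\mu(f_p)$.

Define

$$Z_n=E(\theta\mid\mathcal F_n),\qquad T_n=d_n(Z_n-\theta),\qquad V_n=E(T_n^2\mid\mathcal F_n),\qquad Q_n=d_n^2\sum_{k>n}(Z_k-Z_{k-1})^2.$$

As in Section 2, $K_n$ is the conditional law of $T_n$ given $\mathcal F_n$ and $\kappa_j(n)$ is its $j$-th cumulant. In particular, $\kappa_2(n)=V_n$.

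**Theorem 1.** *Let $X$ be exchangeable, let $d_n$ be regularly varying with index $\beta\in(0,1)$, and assume (6). The following conditions are equivalent:*

*(a) $T_n\Rightarrow K$ for some random probability measure $K$;*

*(b) $V_n$ converges in probability;*

*(c) $Q_n$ converges in probability;*

*(d) $T_n\Rightarrow\mathcal N(0,\sigma^2)$ for some random variable $\sigma^2\ge0$.*

*When they hold, $V_n$ and $Q_n$ both converge to $\sigma^2$.*

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that, for some $j\ge2$, the cumulant $\kappa_j(n)$ converges in probability along a set of density one. Then*

$$\rho\big(K_n,\mathcal N(0,V_n)\big)\xrightarrow{P}0\qquad\text{along a set of density one.}\tag{7}$$

*For each fixed $j\ge3$, condition (7) holds if and only if $\kappa_j(n)\xrightarrow{P}0$ along a set of density one.*

Both proofs use the following observation. Since $Z_n-\theta=(\hat\theta_n-\theta)-E(\hat\theta_n-\theta\mid\mathcal F_n)$, condition (6) gives

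$$\sup_n\|T_n\|_q<\infty\qquad\text{for all }q.\tag{8}$$

Hence each sequence $(\kappa_j(n))_n$ is bounded in every $L^q$. By interpolation, the rescaled bias in (6) tends to 0 in every $L^q$.

**Proof of Theorem 2.** By the Claim below and induction, $\kappa_i(n)\xrightarrow{P}0$ along a set of density one for each $i>j$. A single set serves for all $i$, so Lemma 1 yields (7). Conversely, by Lemma 1, condition (7) implies that every cumulant of order at least 3 tends to 0 in probability along the same set. It remains to prove:

**Claim:** If $j\ge2$ and $\kappa_j(n)$ converges in probability along a set of density one, then $E|\kappa_{j+1}(n)|\to0$ along a set of density one.

**Proof of the Claim:** Fix $b\in(\beta,1)$ and $\epsilon\in(0,1)$. Let $L$ be a large integer, $m=\lceil\epsilon L\rceil$ and $L\le n<2L$. The constants $C$ do not depend on $\epsilon$, $L$ or $n$. The symbol $o(1)$ denotes a term which tends to 0 in every $L^q$ as $L\to\infty$, uniformly in $n$, with $\epsilon$ fixed.

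For $k\ge L$, define the martingales

$$M_i(k)=E(T_L^i\mid\mathcal F_k),\qquad M(k)=\big(M_1(k),\dots,M_j(k)\big).$$

By (8), they are bounded in every $L^q$, uniformly in $L$ and $k$. Since $T_L=d_L(Z_L-Z_k)+(d_L/d_k)\,T_k$,

$$\Phi_i\big(M_1(k),\dots,M_i(k)\big)=(d_L/d_k)^i\,\kappa_i(k)\qquad\text{for }i\ge2.\tag{9}$$

For $L\le k\le3L$, the ratio $d_L/d_k$ lies between two positive constants.

Next, estimate $\theta$ from the $m$ observations following time $n$, and put

$$R=d_L\{Z_n-g_m(X_{n+1},\dots,X_{n+m})\}.$$

Note that $d_L(Z_n-\theta)=T_L-M_1(n)$ and $d_L/d_m\to\epsilon^{-\beta}$. Given $\mu$, the block $(X_{n+1},\dots,X_{n+m})$ is independent of $\mathcal F_n$ and distributed as $(X_1,\dots,X_m)$. Therefore, (6) yields, for each $q$ and large $L$,

$$\|R\|_q\le C\epsilon^{-\beta}\qquad\text{and}\qquad E\big(R\mid\mathcal F_n\vee\sigma(\mu)\big)=T_L-M_1(n)+o(1).\tag{10}$$

In particular, $E(R\mid\mathcal F_n)=o(1)$.

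Let $h=M(n+m)-M(n)$. The variable $R$ is $\mathcal F_{n+m}$-measurable, while $T_L$ is $\mathcal F_n\vee\sigma(\mu)$-measurable. Hence, by (10),

$$E(h_iR\mid\mathcal F_n)=E\big\{(T_L^i-M_i(n))\,R\mid\mathcal F_n\big\}=M_{i+1}(n)-M_i(n)M_1(n)+o(1).\tag{11}$$

By Taylor's formula,

$$\Phi_j(M(n+m))=\Phi_j(M(n))+\nabla\Phi_j(M(n))\cdot h+r,\qquad|r|\le G\,|h|^2,$$

where $G=C(1+|M(n)|+|M(n+m)|)^j$ is bounded in every $L^q$. Multiply this identity by $R$ and condition on $\mathcal F_n$. By (5) and (11), the linear term produces the next cumulant. Using (9) and $E(R\mid\mathcal F_n)=o(1)$, we obtain

$$\Big(\frac{d_L}{d_n}\Big)^{j+1}\kappa_{j+1}(n)=\Big(\frac{d_L}{d_{n+m}}\Big)^jE\big\{(\kappa_j(n+m)-\kappa_j(n))\,R\mid\mathcal F_n\big\}-E(rR\mid\mathcal F_n)+o(1).$$

Hölder's inequality and (10) give

$$E|rR|\le\big(E|h|^2\big)^b\ \big\|G\,|h|^{2-2b}R\big\|_{1/(1-b)}\le C\epsilon^{-\beta}\big(E|h|^2\big)^b.$$

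Therefore,

$$E|\kappa_{j+1}(n)|\le C\epsilon^{-\beta}\Big\{\|\kappa_j(n+m)-\kappa_j(n)\|_2+\big(E|M(n+m)-M(n)|^2\big)^b\Big\}+o(1).\tag{12}$$

We now average (12) over $L\le n<2L$. The sequence $\kappa_j(n)$ is bounded in every $L^q$ and converges in $L^2$ along a set of density one. So the average of the first term in braces tends to 0.

As for the second term, the increments of $M$ are orthogonal, and each of them belongs to at most $m$ of the blocks $(n,n+m]$. Thus,

$$\frac1L\sum_{L\le n<2L}E|M(n+m)-M(n)|^2\le\frac mL\sum_{i=1}^jE\big(T_L^{2i}\big)\le C\epsilon.$$

Since $x\mapsto x^b$ is concave, it follows that

$$\limsup_L\frac1L\sum_{L\le n<2L}E|\kappa_{j+1}(n)|\le C\epsilon^{\,b-\beta}.$$

As $b>\beta$, letting $\epsilon\to0$ proves the Claim. $\square$

**Proof of Theorem 1.** Clearly (d) implies (a), and (a) implies (b) by (4) and (8).

For $N\ge n$, we will use the decomposition

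$$T_n=\Delta+\gamma\,T_N,\qquad\text{where }\ \gamma=d_n/d_N\ \text{ and }\ \Delta=d_n(Z_n-Z_N)=E(T_n\mid\mathcal F_N).\tag{13}$$

It gives

$$E(\Delta^2\mid\mathcal F_n)=V_n-\gamma^2E(V_N\mid\mathcal F_n).\tag{14}$$

*(b) implies (d).* Let $V_n\xrightarrow{P}\sigma^2$. By (8), the convergence holds in every $L^q$. By Theorem 2 with $j=2$, there is a set $I$ of density one along which $\rho(K_n,\mathcal N(0,\sigma^2))\xrightarrow{P}0$.

Let $N=N(n)$ be the first element of $I$ with $N\ge n$. Then $N/n\to1$, so that $\gamma\to1$ and, by (14), $E\Delta^2\to0$. Hence $\|T_n-T_N\|_2\to0$. For bounded Lipschitz $\varphi$, it follows that

$$K_n(\varphi)-E\{K_N(\varphi)\mid\mathcal F_n\}\longrightarrow0\quad\text{in }L^1.$$

Moreover, $K_N(\varphi)\to\mathcal N(0,\sigma^2)(\varphi)$ in $L^1$, and this limit is measurable with respect to $\sigma(X)$. By martingale convergence, $K_n(\varphi)\to\mathcal N(0,\sigma^2)(\varphi)$ in $L^1$. This proves (d).

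*(c) implies (b).* By Burkholder's inequality ([19] Theorem 2.10), $EQ_n^2\le C\,ET_n^4$. Hence $Q_n$ converges in $L^1$, and so does $V_n=E(Q_n\mid\mathcal F_n)$, to the same limit.

*(d) implies (c).* Fix $\epsilon\in(0,1)$ and take $N=\lceil(1+\epsilon)n\rceil$ in (13). Write $\Delta_n$ and $\gamma_n$ for $\Delta$ and $\gamma$, and let $c=\lim_n\gamma_n^2=(1+\epsilon)^{-2\beta}$. By (4) and (14),

$$E(\Delta_n^2\mid\mathcal F_n)\longrightarrow(1-c)\,\sigma^2\quad\text{in }L^2.\tag{15}$$

Expanding (13) gives

$$ET_n^4=E\Delta_n^4+6\gamma_n^2\,E(\Delta_n^2V_N)+4\gamma_n^3\,E(\Delta_n\kappa_3(N))+\gamma_n^4\,ET_N^4.$$

By (4), $ET_n^4\to3E\sigma^4$, while $\kappa_3(N)\to0$ and $V_N-V_n\to0$ in $L^2$. Together with (15), this yields

$$\lim_nE\Delta_n^4=3(1-c)^2\,E\sigma^4\le C\epsilon^2.$$

Now let $n_0=n$ and $n_{i+1}=\lceil(1+\epsilon)n_i\rceil$. Write $Q_n=\sum_iw_iA_i$, where

$$w_i=(d_n/d_{n_i})^2\qquad\text{and}\qquad A_i=d_{n_i}^2\sum_{n_i<k\le n_{i+1}}(Z_k-Z_{k-1})^2.$$

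For large $n$, Potter's bound gives $\sum_i(w_i+w_i^2)\le C/\epsilon$. Burkholder's inequality gives $EA_i^2\le C\,E\Delta_{n_i}^4$. By orthogonality,

$$\limsup_n\,E\Big(\sum_iw_i\{A_i-E(A_i\mid\mathcal F_{n_i})\}\Big)^2\le C\epsilon.$$

By (15), $E(A_i\mid\mathcal F_{n_i})-(1-\gamma_{n_i}^2)\sigma^2\to0$ in $L^1$ as $n\to\infty$, uniformly in $i$. Furthermore, $\sum_iw_i(1-\gamma_{n_i}^2)=\sum_i(w_i-w_{i+1})=1$. Hence $\limsup_nE|Q_n-\sigma^2|\le C\sqrt\epsilon$, and $\epsilon$ is arbitrary. $\square$

We now return to predictive distributions.

**Corollary 1.** *Let $X$ be exchangeable, $f\in F$ and $d_n=\sqrt n$. Then (1) holds for some $K$ if and only if (3) holds. In that case $K=\mathcal N(0,\sigma^2(f))$, where $\sigma^2(f)$ is the limit in (3), and*

$$\sigma^2(f)\le\mu(f^2)-\mu(f)^2\qquad\text{a.s.}\tag{16}$$

*If $S$ is finite and (3) holds for every $f\in F$, there is a random orthogonal projection $\Gamma$ of $L^2(\mu)$ such that $\Gamma1=0$ and $\sigma^2(f)=\mu\big((\Gamma f)^2\big)$ a.s. for each $f$.*

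**Proof.** For $\theta=\mu(f)$, the quantity in (3) is $V_n$. So the first assertions follow from Theorem 1.

If $H\in\mathcal F_k$ and $n\ge k$, comparing the conditional mean with the sample mean gives

$$E(1_HV_n)\le n\,E\Big\{1_H\Big(\frac1n\sum_{i=1}^nf(X_i)-\mu(f)\Big)^2\Big\}\longrightarrow E\big\{1_H\big(\mu(f^2)-\mu(f)^2\big)\big\}.$$

Since $k$ and $H$ are arbitrary, (16) follows.

Let $S$ be finite and put $B_n(f,g)=n\,\mathrm{Cov}\{\mu(f),\mu(g)\mid\mathcal F_n\}$. By polarization, $B_n$ converges in $L^2$ to a random positive semidefinite form $B$. By (16), $B(f,g)=\mu(g\,\Gamma f)$ for a self-adjoint operator $\Gamma$ on $L^2(\mu)$ with $\Gamma1=0$.

On the event $\{X_{k+1}=x\}$, Bayes' formula reads

$$a_{k+1}(f)-a_k(f)=\frac{B_k(f,1_{\{x\}})}{k\,a_k\{x\}}.$$

Almost surely, only points with $\mu\{x\}>0$ are observed, and $a_k\{x\}\to\mu\{x\}$. In addition, the following limits hold in $L^1$:

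$$n\sum_{k\ge n}\frac{1_{\{X_{k+1}=x\}}}{k^2}\to\mu\{x\}\qquad\text{and}\qquad n\sum_{k\ge n}\frac{|B_k(f,1_{\{x\}})^2-B(f,1_{\{x\}})^2|}{k^2}\to0.$$

Hence,

$$Q_n\xrightarrow{P}\sum_{x:\,\mu\{x\}>0}\frac{B(f,1_{\{x\}})^2}{\mu\{x\}}=\mu\big((\Gamma f)^2\big).$$

By Theorem 1, this limit equals $\sigma^2(f)=\mu(f\,\Gamma f)$. As $f$ is arbitrary, $\Gamma^2=\Gamma$ a.s. $\square$

For any $S$, if (3) holds for every $f\in F$, Corollary 1 applies to all linear combinations of $f_1,\dots,f_p$. The Cramér–Wold argument in the proof of ([1] Theorem 1) then shows that $(D_n(f_1),\dots,D_n(f_p))$ converges stably to a Gaussian kernel.

The next result shows that Corollary 1 depends on both exchangeability and the rate $\sqrt n$.

**Theorem 3.** *Let $d_n\to\infty$.*

*(a) Suppose $X$ is c.i.d., $f\in F$ and $d_{n+1}/d_n\to1$. If (1) holds, then $K$ is a.s. self-decomposable.*

*(b) Suppose $S$ is uncountable and $d_n$ is nondecreasing. Let $\Lambda$ be self-decomposable, with mean 0 and variance $v<\infty$. On a suitable probability space, there are a c.i.d. sequence $X$ and a function $f\in F$ such that*

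$$D_n(f)\Rightarrow\Lambda\qquad\text{and}\qquad E\{D_n(f)^2\mid\mathcal F_n\}\xrightarrow{P}v.\tag{17}$$

*(c) If, in addition to the assumptions of (b), $d_n/\sqrt n\to\infty$, then $X$ can be taken exchangeable.*

**Proof.** *(a)* Let $K_n$ be the conditional law of $D_n(f)$ given $\mathcal F_n$. It suffices to show that each $\Lambda$ in the topological support of the law of $K$ is self-decomposable.

Fix $c\in(0,1)$ and $\delta>0$. Let $N$ be the first index after $n$ with $d_N\ge d_n/c$, so that $d_n/d_N\to c$. Put $\Delta=d_n\{a_n(f)-a_N(f)\}$. Since $D_N(f)$ is bounded in probability,

$$D_n(f)-\Delta-c\,D_N(f)\xrightarrow{P}0.$$

The events $H_n=\{\rho(K_n,\Lambda)<\delta\}$ belong to $\mathcal F_n$ and satisfy $\liminf_nP(H_n)>0$. Let $\Psi_n$ be the law of $\Delta$ under $P(\cdot\mid H_n)$.

Under $P(\cdot\mid H_n)$, the law of $D_n(f)$ is within $\delta$ of $\Lambda$. Since $\Delta$ is $\mathcal F_N$-measurable and $\rho(K_N,K_n)\xrightarrow{P}0$, the law of $\Delta+cD_N(f)$ is within $\delta+o(1)$ of $\Psi_n*\Lambda_c$. Thus,

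$$\limsup_n\rho(\Lambda,\Psi_n*\Lambda_c)\le2\delta.$$

As $\delta$ is arbitrary, $\Lambda$ is the weak limit of a sequence of laws of the form $\Psi*\Lambda_c$. The factors $\Psi$ are then tight, and any limit point gives the required decomposition.

*(b)* All uncountable Borel subsets of Polish spaces are Borel isomorphic, so we may choose $S$ as convenient. Take $t_j$ and $\xi_j$ from Lemma 2 and define

$$n_j=\min\{n\ge1:d_n\ge e^{t_j}\},\qquad\theta=\frac12-\sum_j\xi_j,\qquad\theta_n=\frac12-\sum_{j:\,n_j\le n}\xi_j,\qquad Y_n=d_n(\theta_n-\theta).$$

Both $\theta$ and $\theta_n$ lie in $[1/4,3/4]$. If $J$ is the last index with $n_J\le n$, then $e^{t_J}\le d_n<e^{t_{J+1}}$. Hence $Y_n$ converges in distribution to $\Lambda$ and $(Y_n^2)$ is uniformly integrable.

Let $X_n=(I_n,U_n)\in\{0,1\}\times[0,1]$. Given $\mathcal F_{n-1}$, take $I_n$ and $U_n$ independent, with $I_n$ Bernoulli with parameter $\theta_{n-1}$ and $U_n$ uniform. Realize the variables $\xi_j$ with $n_j=n$ as functions of $U_n$.

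Then $a_n$ is the product of the Bernoulli law with parameter $\theta_n$ and the uniform law. Since $(\theta_n)$ is a martingale, $X$ is c.i.d. If $f$ is the first coordinate, $D_n(f)=Y_n$ is independent of $\mathcal F_n$. This gives (17).

*(c)* Keep $\xi_j$, $n_j$, $\theta$, $\theta_n$ and $Y_n$. Choose a prime $p_j\ge j^2n_j^2$ so large that the values of $\xi_j$ can be coded injectively in the field $\mathbb Z/p_j\mathbb Z$.

Let $\pi_j$ be a random polynomial over this field, of degree at most $n_j-1$. Its coefficient of degree $n_j-1$ is the code of $\xi_j$. Its other coefficients are uniform and independent of each other and of everything else. Given $\xi_j$, the values of $\pi_j$ at fewer than $n_j$ distinct points are i.i.d. uniform. Its values at $n_j$ distinct points determine $\xi_j$.

Given all the polynomials, let $X_n=(I_n,W_n)$ be i.i.d., where

$$W_n=\big(U_{n,j},\,\pi_j(U_{n,j})\big)_{j\ge1}.$$

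Here $I_n$ is Bernoulli with parameter $\theta$, each $U_{n,j}$ is uniform on $\mathbb Z/p_j\mathbb Z$, and these variables are conditionally independent. Then $X$ is exchangeable, and $\mu(f)=\theta$ if $f$ is the first coordinate.

Let $H_n\in\mathcal F_n$ be the event that, for each $j$ with $n_j\le n$, there are at least $n_j$ distinct points among $U_{1,j},\dots,U_{n,j}$. The probability of failure for a given $j$ is at most $n_j^2/p_j\le j^{-2}$, and it tends to 0 as $n\to\infty$. Hence $P(H_n)\to1$. On $H_n$, the data determine $\theta_n$, so that

$$D_n(f)=Y_n-E(Y_n\mid\mathcal F_n)\qquad\text{on }H_n.\tag{18}$$

By the choice of the polynomials, $Y_n$ is independent of $(\theta_n,W_1,\dots,W_n)$. It would therefore be independent of $\mathcal F_n$ if $I_1,\dots,I_n$ were drawn with parameter $\theta_n$ instead of $\theta$. By Pinsker's inequality, this replacement changes the law of $(Y_n,X_1,\dots,X_n)$ by at most

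$$C\sqrt n\,E|\theta_n-\theta|=C\,\frac{\sqrt n}{d_n}\,E|Y_n|\longrightarrow0$$

in total variation. Consequently, $E\{\varphi(Y_n)\mid\mathcal F_n\}-E\varphi(Y_n)\to0$ in $L^1$ for every bounded Borel $\varphi$. By uniform integrability, the same holds for $\varphi(x)=x$ and $\varphi(x)=x^2$. Together with (18), this proves (17). $\square$

Part (c), with $d_n=n^{3/4}$ and a non-Gaussian $\Lambda$, shows that condition (6) cannot be dropped from Theorem 1. Whether finitely many moments in (6) would suffice is left open.

Three examples follow. The last one shows that the range of $\beta$ cannot be extended to 1.

**Example 1.** For exchangeable $X$, the covariance in (3) equals $\mathrm{Cov}\{f(X_{n+1}),a_{n+1}(f)\mid\mathcal F_n\}$. Suppose $X$ is exchangeable and satisfies (2), with the weight $q_n$ and the kernel $\alpha=\alpha_n$ now allowed to depend on $X_1,\dots,X_n$. Put $f_n(x)=\alpha_n(x)(f)$. Then (1) holds with $d_n=\sqrt n$ if and only if

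$$n\,(1-q_n)\,\{a_n(ff_n)-a_n(f)\,a_n(f_n)\}$$

converges in probability. No tail sum and no Lindeberg-type condition needs to be checked. For a Dirichlet sequence, $f_n=f$ and $n(1-q_n)\to1$, so that equality holds in (16).

**Example 2.** Let $X$ be an exchangeable sequence of indicators with an arbitrary prior on $(0,1)$, and let $f(x)=x$. The effect of one observation on the next prediction is

$$r_n=P(X_{n+2}=1\mid\mathcal F_n,X_{n+1}=1)-P(X_{n+2}=1\mid\mathcal F_n,X_{n+1}=0).$$

The quantity in (3) equals $n\,r_n\,a_n\{1\}\,a_n\{0\}$. Thus, (1) holds with $d_n=\sqrt n$ if and only if $nr_n$ converges in probability.

The centered functions in $L^2(\mu)$ form a one-dimensional space. Hence, by Corollary 1, the limit of $nr_n$ can take only the values 0 and 1. In contrast, the c.i.d. sequences (2) with $\alpha(x)=\delta_x$ have $r_n=1-q_n$, so that any positive constant can be the limit.

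**Example 3.** Let $\theta$ be uniform on $(0,1)$ and $X_i=\theta+E_i$, where the $E_i$ are i.i.d. standard exponential and independent of $\theta$. The estimator $\hat\theta_n=\min_{i\le n}X_i-1/n$ is unbiased, and $n(\hat\theta_n-\theta)$ is distributed as $E_1-1$. So (6) holds with $d_n=n$.

Put $b_n=1\wedge\min_{i\le n}X_i$. Given $\mathcal F_n$, the variable $n(b_n-\theta)$ is a standard exponential conditioned to be smaller than $nb_n$, and $nb_n\to\infty$ a.s. Hence $V_n\to1$ a.s., while $K_n$ converges a.s. to the law of $E_1-1$. Conditions (a) and (b) of Theorem 1 hold, but (d) and (7) do not. Both Theorem 1 and Theorem 2 therefore fail for $\beta=1$.

## References

1. Berti, P.; Pratelli, L.; Rigo, P. A central limit theorem for predictive distributions. *Mathematics* **2021**, *9*, 3211.
2. Crimaldi, I.; Letta, G.; Pratelli, L. A strong form of stable convergence. In *Séminaire de Probabilités XL*; Lecture Notes in Mathematics 1899; Springer: Berlin, Germany, 2007; pp. 203–225.
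3. Berti, P.; Crimaldi, I.; Pratelli, L.; Rigo, P. A central limit theorem and its applications to multicolor randomly reinforced urns. *J. Appl. Probab.* **2011**, *48*, 527–546.
4. Fortini, S.; Petrone, S. Prediction-based uncertainty quantification for exchangeable sequences. *Philos. Trans. R. Soc. A* **2023**, *381*, 20220142.
5. Fortini, S.; Ng, K.; Petrone, S.; Rousseau, J.; Wei, S. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. *arXiv* **2026**, arXiv:2602.04596.
6. Battiston, M.; Cappello, L. Limit theorems for almost conditionally identically distributed random variables. *arXiv* **2026**, arXiv:2611.28967.
7. Bickel, P.J.; Kleijn, B.J.K. The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **2012**, *40*, 206–237.
8. Castillo, I.; Rousseau, J. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **2015**, *43*, 2353–2383.
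9. Ghosal, S.; Ghosh, J.K.; Samanta, T. On convergence of posterior distributions. *Ann. Statist.* **1995**, *23*, 2145–2152.
10. Nualart, D.; Peccati, G. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **2005**, *33*, 177–193.
11. Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **2013**, *23*, 532–569.
12. Dytso, A.; Poor, H.V.; Shamai, S. Conditional mean estimation in Gaussian noise: A meta derivative identity with applications. *IEEE Trans. Inf. Theory* **2023**, *69*, 1883–1898.
13. Barnes, L.P.; Dytso, A.; Liu, J.; Poor, H.V. $L^1$ estimation: On the optimality of linear estimators. *IEEE Trans. Inf. Theory* **2024**, *70*, 8026–8039.
14. Shamir, A. How to share a secret. *Commun. ACM* **1979**, *22*, 612–613.
15. Berti, P.; Pratelli, L.; Rigo, P. Limit theorems for a class of identically distributed random variables. *Ann. Probab.* **2004**, *32*, 2029–2052.
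16. Bingham, N.H.; Goldie, C.M.; Teugels, J.L. *Regular Variation*; Cambridge University Press: Cambridge, UK, 1987.
17. Sato, K. *Lévy Processes and Infinitely Divisible Distributions*; Cambridge University Press: Cambridge, UK, 1999.
18. Lukacs, E. *Characteristic Functions*, 2nd ed.; Griffin: London, UK, 1970.
19. Hall, P.; Heyde, C.C. *Martingale Limit Theory and Its Application*; Academic Press: New York, NY, USA, 1980.
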